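# Planar Wireless Capacity under Signal Discrepancy θ: A (θ+ε)-Approximation and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

*Abstract*—Measured signal strengths follow a geometric path-loss law only roughly. We ask what this costs an algorithm. We consider uniform-power links in the plane whose positions and received powers are given. Each received power may lie anywhere between its geometric value and $\theta$ times that value, for a constant $\theta\ge1$. For every fixed $\varepsilon>0$ we give a deterministic polynomial-time $(\theta+\varepsilon)$-approximation for the heaviest set of links that can transmit concurrently, and for the shortest fractional schedule. Link lengths are arbitrary, and the SINR threshold is not relaxed. We then show that no constant ratio below $\theta$ is achievable in polynomial time, even for unweighted links on a line, unless 3SAT with $m$ clauses can be solved in time $O(2^{m^{0.9}})$. If no such algorithm exists, the approximation threshold is therefore exactly $\theta$. In quasi-polynomial time, by contrast, both problems can be approximated within $1+\varepsilon$ for every fixed $\theta$.

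## I. Introduction

The algorithmic theory of wireless capacity rests on a formula that no deployment obeys. In the physical model, a signal that travels a distance $d$ is attenuated by exactly $d^\alpha$. Walls, antennas and reflections change this value, and they change it differently for every pair of nodes.

Goussevskaia, Halldórsson and Wattenhofer [1] described the two extremes. Under exact geometric path loss, the largest set of concurrently feasible links can be approximated within a constant. Under arbitrary path loss, the problem is as hard as finding independent sets in graphs. They also connected the two: a discrepancy of a factor $\theta$ in the attenuation costs at most a factor $O(\theta^2)$ in the approximation. Real networks lie between the extremes, so this bound carries much of the case for studying the physical model.

It is not obvious that any loss is needed. Signal strengths can be measured and handed to the algorithm. When $\theta$ is constant, only constantly many links of a given length can be active in one neighborhood, and their exact interference can be handled by exhaustive search. One might expect a discrepancy to cost running time and nothing else.

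We show that this expectation is right for quasi-polynomial time, and that under a hypothesis on 3SAT it is wrong for polynomial time. There, the best ratio is $\theta$, up to an arbitrarily small $\varepsilon$ and with no hidden constant. If the received powers stay in a band of 3 dB, an efficient algorithm can guarantee about half of the capacity, and no more.

The loss comes from the many weak interferers rather than the few strong ones. Our algorithm uses the true signal strengths of a constant number of interferers per link and assumes the worst about all the others. The lower bound says that, in the worst case, no efficient algorithm makes better use of the remaining measurements.

## II. Related and Current Results

Gupta and Kumar [2] studied capacity in the physical model, and Moscibroda and Wattenhofer [3] began its worst-case algorithmic analysis. Link scheduling is NP-hard in the plane [5]. Constant-factor approximations for the largest feasible set are known for uniform power [1], for other fixed powers in general metrics [6], and for power control [7]. For weighted links with uniform power, the best published ratio in terms of $n$ that we know of is $O(\log n)$; see [8]. Halldórsson and Tonoyan [9] observed that no APX-hardness was known for such problems in geometric settings.

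The model with bounded deviations is the *generalized physical model* of [4]. The analysis in [1] handles it by signal strengthening, which raises the SINR by a factor $x$ at a cost of $\lceil 2x\rceil^2$. Bang-Jensen and Halldórsson [10] reduced this cost to $\lceil 2x\rceil$. In both cases the loss is multiplied by the ratio of a geometric algorithm. Bodlaender and Halldórsson [11] gave asymptotic upper and lower bounds in terms of another parameter, the metricity of the gain matrix. Random deviations are treated in [12]. We know of no earlier tight ratio for any fixed $\theta>1$.

Several of our tools are borrowed. Dynamic programming on shifted quadtrees follows Arora [13], with deterministic shifts in the style of Chan [14]. Grouping distant sources goes back to Barnes and Hut [15], and our tiles form a truncated Whitney decomposition. Section V also uses merge-and-reduce sampling [16] and a standard multiplicative-weights covering argument [17].

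The lower bound builds on birthday repetition [18], [19], and most directly on Manurangsi's biclique-counting argument for densest subgraph [20]. Randomizing a witness so that solutions cover the whole instance is an idea of Feige and Kilian [21]. Exponentially growing chains of links appear already in [3].

### A. Our Results

All results concern uniform power and fixed constants $\alpha>0$, $\beta\ge1$ and $\theta\ge1$. The algorithms are given the planar positions and the received powers.

- We give a deterministic polynomial-time $(\theta+\varepsilon)$-approximation for the maximum-weight feasible set (Theorem 5.5). The same ratio holds for fractional scheduling, and for scheduling when every link requests at least $c\log n$ slots, where $c$ depends on $\theta$ and $\varepsilon$ (Theorem 5.8).
- For the same problems we give a $(1+\varepsilon)$-approximation in quasi-polynomial time (Theorems 5.7 and 5.8).
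- If 3SAT with $m$ clauses cannot be solved in time $O(2^{m^{0.9}})$, then none of these problems has a polynomial-time approximation with a constant ratio below $\theta$ (Theorem 6.3). This holds on a line, without noise and without weights.

The lower bound also applies to scheduling with unit demands, but for that problem we do not obtain a matching algorithm. The exponents in our running times depend on $\alpha$, $\theta$ and $\varepsilon$, and they are large.

## III. Notation and Model

Let $L$ be a set of $n\ge3$ links. Link $v$ has a sender $s_v$, a receiver $r_v$ and a weight $\omega_v\ge0$. Nodes have integer coordinates, written in binary, in $[0,U)^2$, where $U$ is a power of two. Senders may coincide, and so may receivers, but no sender coincides with a receiver. We write $d_{wv}=d(s_w,r_v)$.

The input contains the power $P_{wv}$ that $r_v$ receives from $s_w$, as a rational number. The instance has *discrepancy* $\theta$ if, in suitable units,

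$$d_{wv}^{-\alpha}\le P_{wv}\le\theta\, d_{wv}^{-\alpha}\qquad\text{for all } w,v\in L. \tag{1}$$

Thus $\theta$ is the full width of the band. A deviation by a factor $x$ in either direction corresponds to $\theta=x^2$.

Let $\beta\ge1$ be the SINR threshold, and let $N_v\ge0$ be the noise at $r_v$. The *budget* of $v$, and the *interference* on $v$ from a set $S$, are

$$T_v=P_{vv}/\beta-N_v,\qquad I_S(v)=\sum_{w\in S\setminus\{v\}}P_{wv}.$$

We assume $T_v\ge0$. The set $S$ is *feasible* if $I_S(v)\le T_v$ for all $v\in S$, which is the usual SINR condition. We treat three problems.

- *Single-Shot Scheduling* asks for a feasible set $S$ of maximum weight $\omega(S)$.
- *Scheduling* has integer demands $b_v\ge1$, given in unary. It asks for a shortest sequence of feasible sets in which each link $v$ appears at least $b_v$ times.
- *Fractional Scheduling* has rational demands $b_v>0$. It asks for durations $x_S\ge0$ of feasible sets, with $\sum_{S\ni v}x_S\ge b_v$ for all $v$, that minimize $\sum_S x_S$. We denote the minimum by $\psi_f$.

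The parameters $\alpha,\beta,\theta$ and $\varepsilon\in(0,1/20]$ are rational constants, and asymptotic notation may depend on them. We use four derived parameters:

- $k=\lceil 2\theta^2(4/\varepsilon)^\alpha/\varepsilon^3\rceil$;
- a power of two $\eta\le1/4$ with $(1+3\eta)^{\alpha+5}\le1+\varepsilon$;
- an integer $H=O(\log n)$, and the largest power of two $\delta\le\varepsilon/(H+1)$, with $H$ so large that

$$\delta\,2^H\ge4(2\theta n)^{1/\alpha}. \tag{2}$$

Thus $k$ and $\eta$ are constants, and $1/\delta=O(\log n)$.

We treat $\alpha$-th powers as exact. The algorithms use them only in upper estimates of interference, and the choice of $\eta$ leaves two spare factors $1+\eta$ for rounding them up.

## IV. Properties of Feasible Sets

### A. Thinning

A feasible set may use every budget in full. We show that after keeping about a $1/\lambda$ fraction of the links, most of them can afford to overestimate all but their closest interferers by a factor $\lambda$.

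Let $S^*$ be feasible with $|S^*|>k$. For $v\in S^*$, let $R_v$ be the distance from $r_v$ to the $k$-th nearest sender of $S^*\setminus\{v\}$. Feasibility gives $kR_v^{-\alpha}\le T_v\le\theta d_{vv}^{-\alpha}$, so

$$d_{vv}\le\varepsilon R_v/4. \tag{3}$$

*Lemma 4.1:* Let $1\le\lambda\le\theta$. Let $S'$ contain each link of $S^*$ independently with probability $p=1/(\lambda(1+\varepsilon)^3)$. For each $v\in S^*$, conditioned on $v\in S'$, the following holds with probability at least $1-\varepsilon$. For every $W\subseteq S'\setminus\{v\}$ whose senders are at distance at least $\varepsilon R_v/4$ from $r_v$,

$$I_{S'\setminus W}(v)+\lambda(1+\varepsilon)I_W(v)+R_v^{-\alpha}\le T_v. \tag{4}$$

*Proof:* Put $M=\theta(4/\varepsilon)^\alpha R_v^{-\alpha}$. Let $F$ and $Y$ be the sums of $\min(P_{wv},M)$ over $S^*\setminus\{v\}$ and over $S'\setminus\{v\}$, respectively. The $k$ nearest senders give $F\ge kR_v^{-\alpha}$. The variable $Y$ has mean $pF$ and variance at most $pMF$. Since $p\ge1/(2\theta)$, Chebyshev's inequality yields

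$$\Pr[Y>(1+\varepsilon)pF]\le\frac{M}{\varepsilon^2pF}\le\varepsilon .$$

Outside this event, $\lambda(1+\varepsilon)Y\le F/(1+\varepsilon)\le F-R_v^{-\alpha}$. Every $w\in W$ has $P_{wv}\le M$. The left side of (4) is therefore at most

$$\sum_{w\in S'\setminus\{v\}}\max(P_{wv}-M,0)+\lambda(1+\varepsilon)Y+R_v^{-\alpha}\le I_{S^*}(v)\le T_v.\qquad∎$$

### B. Layouts

Let $q=1+1/\delta$, which is odd. A *shift* is a number $a=jU/q$ with $j\in\{0,\dots,q-1\}$. Its *root* is the square $[-a,2U-a)^2$. *Cells* are the half-open squares obtained from the root by repeated quartering, and $\sigma_Q$ is the side length of cell $Q$.

Let $\sigma\le U$ be a power of two. Since $q$ is odd, for a random shift the value $a/\sigma \bmod 1$ is uniform on the multiples of $1/q$. Hence, for a fixed point $r$ and the cell $Q\ni r$ of side $\sigma$,

$$\Pr[d(r,\partial Q)<x\sigma]\le4x+2/q. \tag{5}$$

*Definition 4.2:* A *layout* consists of a tree of cells containing the root and, for each leaf $C$, a set $S_C$ of at most $k$ links with both endpoints in $C$. Each internal cell has all four children, has side at least 2, and contains a sender of $L$. The layout *selects* $S=\bigcup_C S_C$.

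For $v\in S_C$, a non-root cell $Q\supseteq C$ is *blind* if $d(r_v,\partial Q)<\delta\sigma_Q$ or $\sigma_Q>2^H\sigma_C$. We put

$$\kappa_C(v)=\theta n\cdot\max_{Q\text{ blind}}d(r_v,\partial Q)^{-\alpha},$$

and $\kappa_C(v)=0$ if there is no blind cell.

By (1), $\kappa_C(v)$ bounds the total interference on $v$ from the senders that lie outside some blind cell. It depends only on $v$ and $C$.

*Lemma 4.3:* Let $S^*$ be feasible with $|S^*|>k$, and let $1\le\lambda\le\theta$. For some shift there is a layout selecting a set $S$ with

$$\omega(S)\ge\frac{1-13\varepsilon}{\lambda(1+\varepsilon)^3}\,\omega(S^*),$$

such that every leaf $C$ and every $v\in S_C$ satisfy

$$I_{S_C}(v)+\lambda(1+\varepsilon)I_{S\setminus S_C}(v)+\kappa_C(v)+\tfrac12(4\sigma_C)^{-\alpha}\le T_v. \tag{6}$$

*Proof:* Choose $S'$ as in Lemma 4.1 and, independently, a random shift. Let $C_v\ni r_v$ be the cell whose side $\sigma_v$ lies in $(R_v/4,R_v/2]$. Then $1<\sigma_v<U$, using (3). Let $S$ consist of the links $v\in S'$ for which

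1. the conclusion of Lemma 4.1 holds;
2. $d(r_v,\partial C_v)\ge\varepsilon\sigma_v$;
3. $d(r_v,\partial Q)\ge\delta\sigma_Q$ for every non-root cell $Q\supseteq C_v$ with $\sigma_Q\le2^H\sigma_v$.

By (5), a link of $S'$ fails one of these tests with probability at most $\varepsilon+(4\varepsilon+2\delta)+6(H+1)\delta\le13\varepsilon$. So some outcome has the stated weight. Fix it.

Starting at the root, split every cell that contains more than $k$ senders of $S$. Let $S_C$ be the links of $S$ whose sender lies in leaf $C$. For $v\in S$, test 2 and (3) give $s_v\in C_v$. The diameter of $C_v$ is less than $R_v$, so $C_v$ contains at most $k$ senders of $S$. The leaf $C$ containing $s_v$ therefore contains $C_v$, and with it $r_v$. Every split cell strictly contains some $C_v$, so we have a layout.

By test 3, a blind cell $Q\supseteq C$ has side greater than $2^H\sigma_v$. It contains the cell of side $2^H\sigma_v$ around $r_v$. Test 3 and (2) then give

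$$d(r_v,\partial Q)\ge\delta2^H\sigma_v\ge(2\theta n)^{1/\alpha}R_v .$$

Thus $\kappa_C(v)\le R_v^{-\alpha}/2$. Also $4\sigma_C>R_v$. By test 2, all senders outside $C$ are at distance at least $\varepsilon R_v/4$ from $r_v$. Now (6) follows from (4) with $W=S\setminus S_C$. ∎

### C. Tiles

Interference between neighboring cells must be described finely near their boundaries, while a coarse description suffices in their interiors.

For a cell $A\subseteq Q$, put $\mathrm{dep}(A)=\max(\delta\sigma_Q,d(A,\partial Q))$. The *tiles of $Q$* are the maximal cells $A\subseteq Q$ with $\sigma_A\le\eta\cdot\mathrm{dep}(A)$. They partition $Q$ into strictly smaller cells. Two tiles *touch* if their closures meet. If $B$ is a tile of $Q$ and $A$ is a tile of a sibling of $Q$, we put

$$D(A,B)=\max(\delta\sigma_Q,\,d(A,B)).$$

*Lemma 4.4:* Tiles have the following properties.

1. A cell $C\subseteq Q$ contains at most $32\sigma_C/(\eta^2\delta\sigma_Q)$ tiles of $Q$.
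2. A tile of $Q$ touches at most 12 other tiles of $Q$.
3. For $s\in A$ and $r\in B$ we have $d(s,r)\le(1+3\eta)D(A,B)$. If $d(r,\partial Q)\ge\delta\sigma_Q$, then also $d(s,r)\ge D(A,B)$.
4. Replacing $A$ or $B$ by a touching tile of the same cell changes $D(A,B)$ by a factor of at most 2.

*Proof:* Let $A$ be a tile of $Q$, with parent $A^+$. By maximality, $2\sigma_A>\eta\,\mathrm{dep}(A^+)$. Moreover, $\mathrm{dep}(A)\le\mathrm{dep}(A^+)+\sigma_A$. Since side lengths, $\eta$ and $\delta$ are powers of two, it follows that

$$\sigma_A\ge\eta\delta\sigma_Q\qquad\text{and}\qquad\eta\,\mathrm{dep}(A)<3\sigma_A .$$

A tile of side $\sigma$ thus lies within distance $4\sigma/\eta$ of one of the four sides of $Q$. Comparing areas, $C$ contains at most $16\sigma_C/(\eta\sigma)$ such tiles. Summing over the powers of two $\sigma\ge\eta\delta\sigma_Q$ proves item 1.

If $A$ and $A'$ touch, then $\sigma_A\le\eta(\mathrm{dep}(A')+\sigma_{A'})<4\sigma_{A'}$, so $\sigma_{A'}\ge\sigma_A/2$. Hence $A'$ contains one of the 12 cells of side $\sigma_A/2$ that surround $A$. This proves item 2.

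For items 3 and 4, a segment from $A$ to $B$ meets the boundaries of both sibling cells. So $D(A,B)$ is at least the depth of either tile, and both tiles have diameter at most $\sqrt2\,\eta D(A,B)$. The upper bound in item 3, and item 4, follow from the triangle inequality. The lower bound holds because $d(s,r)\ge d(A,B)$ and $d(s,r)\ge d(r,\partial Q)$. ∎

## V. Approximation Algorithms

Each cell will announce how many selected senders lie in each of its tiles, and how much interference each tile receives from the sibling cells. A cell has $O(\log n)$ tiles, so polynomial time allows only a constant number of bits per tile. We achieve this by requiring the announcements to vary slowly.

Put $\Lambda=24\cdot2^\alpha/\eta$, and let $c_0$ be a sufficiently large constant. A *table* for $Q$ is a function on the tiles of $Q$ of one of two kinds. Either it is identically zero, or its values are integer powers of $1+\eta$ in $[n^{-c_0},n^{c_0}]$ that differ by a factor of at most $2\Lambda$ on touching tiles. For a point $r\in Q$, we write $f(r)$ for the value of table $f$ on the tile containing $r$.

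Suppose every non-root cell $Q$ of a layout has a table $f_Q$. Tables that are constant on a cell $C$ are collected in one number $\varphi_C$, as follows. Let $\tau=(1-2^{-\alpha})/(2\theta4^\alpha)$, and let $\varphi$ be zero at the root. For any other cell $C$, round

$$\varphi_{\mathrm{parent}(C)}+\sum_{Q:\ C\text{ is a tile of }Q}\sigma_Q^{-\alpha}f_Q(C)$$

up to a multiple of $\tau\sigma_C^{-\alpha}$, and call the result $\varphi_C$.

For $r\in C$, let $E_C(r)$ be $\varphi_C$ plus the sum of $\sigma_Q^{-\alpha}f_Q(r)$ over those $Q\supseteq C$ whose tile containing $r$ lies strictly inside $C$. Here and below, sums over $Q\supseteq C$ exclude the root. The rounding errors form a geometric series, so

$$0\le E_C(r)-\sum_{Q\supseteq C}\sigma_Q^{-\alpha}f_Q(r)\le\frac{(4\sigma_C)^{-\alpha}}{2\theta}. \tag{7}$$

*Definition 5.1:* A *plan* is a layout together with two tables $c_Q$ and $f_Q$ for each of its non-root cells $Q$, satisfying three conditions.

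(P1) Each tile $A$ of $Q$ contains at most $c_Q(A)$ senders of selected links.

(P2) For each tile $B$ of $Q$,
$$\sigma_Q^{-\alpha}f_Q(B)\ge\sum_{Q'\text{ sibling of }Q}\ \sum_{A\text{ tile of }Q'}c_{Q'}(A)\,D(A,B)^{-\alpha}.$$

(P3) For each leaf $C$ and each $v\in S_C$,
$$I_{S_C}(v)+\theta E_C(r_v)+\kappa_C(v)\le T_v .$$

The algorithm is now short to state.

> **Tile**($\varepsilon$)
> for each of the $q$ shifts, compute a plan whose selected set has maximum weight
> output the heaviest of these $q$ sets

*Theorem 5.2:* The set selected by a plan is feasible. It remains feasible if the received powers between links of different leaves are changed arbitrarily within the bounds (1).

*Proof:* Let $v\in S_C$. For each selected link $w\notin S_C$, there is a unique cell $Q\supseteq C$ such that $s_w$ lies in a sibling of $Q$. The links for which $Q$ is blind contribute at most $\kappa_C(v)$ in total.

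If $Q$ is not blind, then (1) and Lemma 4.4(3) give $P_{wv}\le\theta D(A,B)^{-\alpha}$, where $A$ and $B$ are the tiles containing $s_w$ and $r_v$. By (P1) and (P2), the links belonging to this $Q$ contribute at most $\theta\sigma_Q^{-\alpha}f_Q(r_v)$. The claim follows from (7) and (P3). For links of different leaves we have used only (1). ∎

*Lemma 5.3:* Algorithm **Tile** can be implemented in polynomial time.

*Proof:* Fix a shift. Only $O(n\log U)$ cells can occur in layouts. The *state* of a cell $C$ in a plan consists of

- the number of selected senders in $C$;
- the number $\varphi_C$;
- for each $Q\supseteq C$, the values of $c_Q$ and $f_Q$ on the tiles of $Q$ that lie strictly inside $C$.

We first count the states. The number $\varphi_C$ is a multiple of $\tau\sigma_C^{-\alpha}$ and is $O(n^{c_0}\sigma_C^{-\alpha})$, so it has polynomially many values.

Let $Q$ lie $i$ levels above $C$. If any tile of $Q$ lies strictly inside $C$, then $i\le\log_2(1/(\eta\delta))=O(\log\log n)$. In that case these tiles partition $C$, so their touching graph is connected. By Lemma 4.4(1) there are $O(2^{-i}\log n)$ of them. Along a spanning tree, a table has $O(\log n)$ possible first values and $O(1)$ possibilities for each further value. The number of possibilities for all the tables together is therefore

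$$(\log n)^{O(\log\log n)}\cdot\prod_{i\ge0}2^{O(2^{-i}\log n)}=n^{O(1)}.$$

The case $i=0$ also shows that all tables of a cell can be listed in polynomial time.

For each cell $C$ and each state, we compute bottom-up the largest weight that can be selected inside $C$. There are two options.

*$C$ is a leaf.* Try every set $S_C$ of at most $k$ links that has the size given by the state. Check (P1) for the tiles strictly inside $C$, and check (P3). The state contains everything these checks need.

*$C$ is split.* Try every division of the number of senders among the four children, and every choice of their eight tables that satisfies (P2). Together with the state of $C$, this determines the states of the children. Check (P1) for those children that are tiles of some $Q\supseteq C$. Then add the four stored optima.

Every tile of a cell of the layout is either a cell of the layout or lies strictly inside a leaf. So every condition is checked. The answer is the best value at the root. ∎

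### A. Performance analysis

It remains to show that slowly varying tables lose almost nothing.

*Lemma 5.4:* Every layout has tables that satisfy (P1) and (P2) and for which, for all leaves $C$ and all $v\in S_C$,

$$\sum_{Q\supseteq C}\sigma_Q^{-\alpha}f_Q(r_v)\le(1+\varepsilon)\,I_{S\setminus S_C}(v).$$

*Proof:* Let $n(A)$ be the number of selected senders in tile $A$. Let $\mathrm{hop}$ denote distance in the touching graph of the tiles of one cell. Define

$$\hat n(A)=\sum_{A'}n(A')\,\Lambda^{-\mathrm{hop}(A,A')},$$

where $A'$ ranges over the tiles of the same cell. Then $\hat n\ge n$, and $\hat n$ changes by a factor of at most $\Lambda$ between touching tiles.

Let $c_Q$ be $\hat n$ rounded up to powers of $1+\eta$. Let $f_Q(B)$ be the least power of $1+\eta$ satisfying (P2). In both cases zero stays zero. By Lemma 4.4(4), $f_Q$ changes by a factor of at most $2^\alpha(1+\eta)$ between touching tiles. A cell has $O(\log n)$ tiles and $\delta\le D(A,B)/\sigma_Q\le3$, so all nonzero values lie in $[n^{-c_0},n^{c_0}]$. Hence $c_Q$ and $f_Q$ are tables, and (P1) and (P2) hold.

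Fix a tile $B$ of $Q$ and a sibling $Q'$. By items 2 and 4 of Lemma 4.4, summing over the tiles of $Q'$,

$$\begin{aligned}\sum_A\hat n(A)D(A,B)^{-\alpha}&\le\sum_{A'}n(A')D(A',B)^{-\alpha}\sum_{j\ge0}\Big(\frac{12\cdot2^\alpha}{\Lambda}\Big)^j\\&\le(1+\eta)\sum_{A'}n(A')D(A',B)^{-\alpha}.\end{aligned}$$

If $s_w\in A'$ and $r_v\in B$, then $D(A',B)^{-\alpha}\le(1+3\eta)^\alpha P_{wv}$, by Lemma 4.4(3) and (1). Including the two roundings, $\sigma_Q^{-\alpha}f_Q(r_v)$ is at most $(1+\eta)^3(1+3\eta)^\alpha\le1+\varepsilon$ times the interference on $v$ from the selected senders in the siblings of $Q$. Summing over $Q$ completes the proof. ∎

*Theorem 5.5:* For all fixed $\theta\ge1$ and $\varepsilon>0$, weighted Single-Shot Scheduling in the plane with discrepancy $\theta$ has a deterministic polynomial-time $(\theta+\varepsilon)$-approximation.

*Proof:* Let $S^*$ be optimal. If $|S^*|\le k$, then the root alone, selecting $S^*$, is a plan.

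Otherwise take the layout of Lemma 4.3 with $\lambda=\theta$, and give it the tables of Lemma 5.4. By (7),

$$\theta E_C(r_v)\le\theta(1+\varepsilon)I_{S\setminus S_C}(v)+\tfrac12(4\sigma_C)^{-\alpha},$$

so (6) implies (P3). By Theorem 5.2 and Lemma 5.3, **Tile** is a polynomial-time algorithm with ratio at most $\theta(1+\varepsilon)^3/(1-13\varepsilon)$. Rescaling $\varepsilon$ gives the claim. ∎

### B. Quasi-polynomial time

The factor $\theta$ arises because a tile reports only how many senders it holds. With more time it can report a representative sample of them.

Put $X_{wv}=P_{wv}d_{wv}^\alpha\in[1,\theta]$, and $X_W(v)=\sum_{w\in W}X_{wv}$.

*Lemma 5.6:* Sets of links can be represented by *sketches* of $O(\log^5n)$ bits with the following properties.

1. A set of at most $k$ links is its own sketch.
2. Sketches of disjoint sets can be merged deterministically, in time $2^{O(\log^3n)}$, into a sketch of their union.
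3. After any sequence of merges, the sketch of $W$ yields for every $v\in L$ an estimate within a factor $1\pm\eta$ of $X_W(v)$.

*Proof:* Let $z=\Theta(\log^3n)$ be an integer with $z\ge k$ and a large enough constant. A sketch is a set of links whose multiplicities are powers of two, with fewer than $2z$ links of each multiplicity. Its estimate is the sum of the $X_{wv}$, counted with multiplicity.

To merge, take the union. While some multiplicity $2^i$ occurs at least $2z$ times, form $z$ pairs of such links. Keep one link of each pair, with multiplicity $2^{i+1}$, and drop the other. By Hoeffding's inequality and a union bound, some choice changes each of the $n$ estimates by at most $2^i\theta\sqrt{2z\ln(4n)}$. Take the first such choice.

The total multiplicity always equals $|W|$. A step at level $i$ moves multiplicity $2z\cdot2^i$ above that level for good, so there are at most $|W|/(2z\cdot2^i)$ such steps in the history of $W$. The total error is at most

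$$(1+\log_2n)\,\theta\,|W|\sqrt{\ln(4n)/(2z)}\le\eta|W|\le\eta X_W(v).$$

A sketch holds $O(z\log n)$ links, which take $O(\log^5n)$ bits. ∎

*Theorem 5.7:* For all fixed $\theta\ge1$ and $\varepsilon>0$, weighted Single-Shot Scheduling in the plane with discrepancy $\theta$ has a deterministic $(1+\varepsilon)$-approximation. Its running time is $2^{O(\log^7n)}$ times a polynomial in the input length.

*Proof:* A layout determines sketches as follows. For a leaf, or a cell inside a leaf, the sketch is the set of selected links whose sender lies in that cell. For an internal cell, it is the merge of the sketches of its children, in a fixed order. Let $\tilde X_A(v)$ be the estimate given by the sketch of $A$.

Replace (P1)–(P3) by the condition that, for every leaf $C$ and every $v\in S_C$,

$$I_{S_C}(v)+\frac1{1-\eta}\sum_Q\sum_A\tilde X_A(v)\,D(A,B_Q)^{-\alpha}+\kappa_C(v)\le T_v. \tag{8}$$

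Here $Q\supseteq C$ ranges over the non-root cells that are not blind, $A$ ranges over the tiles of the siblings of $Q$, and $B_Q$ is the tile of $Q$ containing $r_v$.

By Lemmas 4.4(3) and 5.6, the middle term of (8) is at least the interference from the senders it accounts for. So (8) implies feasibility. By the same lemmas, this term is at most

$$\frac{1+\eta}{1-\eta}(1+3\eta)^\alpha I_{S\setminus S_C}(v)\le(1+\varepsilon)I_{S\setminus S_C}(v).$$

So the layout of Lemma 4.3 with $\lambda=1$ satisfies (8). An optimum with at most $k$ links is again covered by the root alone.

The heaviest layout satisfying (8) is found as in Lemma 5.3. When a cell is split, we guess the sketches of its children and of all their tiles, and check that the children's sketches merge to that of the cell. The state of $C$ holds

- the sketch of $C$;
- the guesses for those tiles of cells $Q\supseteq C$ that lie strictly inside $C$;
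- the guesses for all tiles of the siblings of those $Q\supseteq C$ with $\sigma_Q\le2^H\sigma_C$.

Each guess for a tile is checked for equality at the place where (P1) was checked before, and (8) is checked at the leaves. A state holds $O(\log^2n)$ sketches, hence $O(\log^7n)$ bits. The ratio is at most $(1+\varepsilon)^3/(1-13\varepsilon)$, and we rescale $\varepsilon$. ∎

### C. Scheduling approximation

*Theorem 5.8:* Fix $\theta\ge1$ and $\varepsilon>0$. In the plane with discrepancy $\theta$, Fractional Scheduling has a polynomial-time $(\theta+\varepsilon)$-approximation and a quasi-polynomial-time $(1+\varepsilon)$-approximation. The same holds for Scheduling if every demand is at least $c\log n$, for a suitable $c=c(\theta,\varepsilon)$.

*Proof:* Suppose we have a $\rho$-approximation for weighted Single-Shot Scheduling. First let the demands be integers with minimum $b_0\ge\varepsilon^{-2}\ln n$.

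Start with $y_v=1$ for all $v$. In each slot, run the approximation on the links with unmet demand, using weights $y_v/b_v$. For each link served, multiply $y_v$ by $1-\varepsilon b_0/b_v$.

Let $\Phi$ be the sum of $y_v$ over the links with unmet demand. Averaging over an optimal fractional schedule shows that some feasible set has weight at least $\Phi/\psi_f$. So each slot multiplies $\Phi$ by at most $1-\varepsilon b_0/(\rho\psi_f)$. Initially $\Phi=n$. As long as some link $v$ has unmet demand,

$$\Phi\ge(1-\varepsilon b_0/b_v)^{b_v}\ge e^{-\varepsilon(1+\varepsilon)b_0}.$$

Since $\psi_f\ge b_0\ge1/\varepsilon$, the number of slots is at most

$$1+\rho\psi_f\Big(1+\varepsilon+\frac{\ln n}{\varepsilon b_0}\Big)\le(1+3\varepsilon)\rho\psi_f .$$

No schedule is shorter than $\psi_f$, so this settles Scheduling.

For Fractional Scheduling, round each demand up to a multiple of $u=\varepsilon\max_vb_v/n$. The added demand can be served one link at a time, so $\psi_f$ grows by a factor of at most $1+\varepsilon$. With slots of duration $u/\lceil\varepsilon^{-2}\ln n\rceil$, the demands become polynomially bounded integers, and the first part applies. Now use Theorems 5.5 and 5.7 and rescale $\varepsilon$. ∎

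## VI. Non-Approximability under Bounded Discrepancy

By Theorem 5.7, no constant ratio above 1 is NP-hard to achieve, unless all of NP can be solved in quasi-polynomial time. We therefore use a quantitative assumption.

**Hypothesis (H).** No deterministic algorithm decides 3SAT on formulas with $m$ clauses in time $O(2^{m^{0.9}})$.

This follows from the Almost-Exponential Time Hypothesis [20, Hypothesis 3 and Lemma 4]. We do not assume the Exponential Time Hypothesis itself, whose refutation is reported in [20].

We use Dinur's PCP theorem [22] in the form given in [20, Theorem 6]. There are constants $\gamma>0$ and $\Delta$, and a polynomial-time map from 3SAT formulas with $m$ clauses to 3SAT formulas with $m'=O(m\,\mathrm{polylog}\,m)$ clauses, in which each variable occurs in at most $\Delta$ clauses. Satisfiable formulas stay satisfiable. For an unsatisfiable formula, every assignment violates at least $\gamma m'$ clauses of the image. By taking disjoint copies we may assume $m'\ge m$.

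The first step produces a graph. One large clique would suffice for Single-Shot Scheduling, but for schedules we need a partition into cliques.

*Lemma 6.1:* Fix $\xi>0$. From a 3SAT formula with $m$ clauses, $m$ large, one can construct in time $2^{m^{6/7+o(1)}}$ a $K$-partite graph, with $K\ge1/\xi$ and parts of a common size $Z$, such that the following hold.

1. If the formula is satisfiable, the vertices can be partitioned into $Z$ cliques of size $K$.
2. If it is not, every vertex set with at most one vertex per part spans at most $\xi^2K^2$ edges.

*Proof:* Apply the PCP theorem. Add dummy variables until the number of variables is the next seventh power, $\nu=M^7$. Then $m'=\Theta(\nu)$. Put $h=M^6$. Let $\mathbb F$ be a prime field with $\nu\le|\mathbb F|\le2\nu$, and identify the variables with distinct elements of $\mathbb F$. We think of the value of a variable as the sum of two shares, numbered 0 and 1.

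A *pattern* $\pi$ gives type 0 to exactly $h$ variables and type 1 to exactly $h$ others. There is one part for each pattern. Its vertices are the pairs $(\pi,a)$, where $a$ assigns an element of $\mathbb F$ to each of the $2h$ typed variables. Vertices $(\pi,a)$ and $(\pi',a')$ of different parts are adjacent if both of the following hold:

- $a(x)=a'(x)$ whenever $x$ has the same type in both patterns;
- every clause whose variables all have opposite types in the two patterns is satisfied when $x$ is read as true exactly if $a(x)+a'(x)\ne0$.

Both $K$ and $Z=|\mathbb F|^{2h}$ are $2^{O(h\log\nu)}$, which gives the time bound. Also, $K$ grows with $m$.

*Item 1.* Let $z$ be a satisfying assignment, with values in $\{0,1\}\subseteq\mathbb F$. Let $g$ be a polynomial over $\mathbb F$ of degree less than $2h$. In each part, choose the vertex with $a(x)=g(x)$ on the variables of type 0 and $a(x)=z(x)-g(x)$ on those of type 1. These vertices form a clique. By interpolation at $2h$ points, every vertex is chosen for exactly one $g$.

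*Item 2.* Let $W$ have at most one vertex per part, and let it span $e$ edges. Call two patterns *joined* if they have adjacent vertices in $W$. Two independent uniform patterns are joined with probability $\zeta=2e/K^2$.

Put $t=\lceil M^3\ln(8/\gamma)\rceil$. Draw $t$ left patterns and $t$ right patterns, independently and uniformly. Let $\mathcal J$ be the event that every left pattern is joined to every right pattern. Two applications of Jensen's inequality give

$$\Pr[\mathcal J]\ge\zeta^{t^2}. \tag{9}$$

Call a clause *covered* if, on each side and for each $i\in\{0,1\}$, some pattern gives type $i$ to all variables of the clause.

Suppose $\mathcal J$ holds, and let $x$ occur in a covered clause. For each $i$, both sides contain patterns that give $x$ type $i$. Among their vertices in $W$, every left one agrees on $x$ with every right one. So all of them assign $x$ a common value $y_i(x)$. Set $x$ to true exactly if $y_0(x)+y_1(x)\ne0$.

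A covered clause has a left pattern of type 0 on all its variables and a right pattern of type 1 on all of them. These patterns are joined, so the clause is satisfied. Hence $\mathcal J$ implies that at least $\gamma m'$ clauses are not covered.

To bound the probability of this, first let each of the $2t$ draws treat the variables independently, giving each type with probability $1/M$. A clause is then uncovered with probability at most $4(1-M^{-3})^t\le\gamma/2$. Changing all the types of one variable affects at most $\Delta$ clauses. By McDiarmid's inequality, at least $\gamma m'$ clauses are uncovered with probability at most

$$\exp\big(-\gamma^2m'^2/(2\nu\Delta^2)\big)=e^{-\Omega(\nu)}.$$

A uniform pattern is such a draw conditioned on both type counts being $h=\nu/M$. This is the most likely pair of counts, so it has probability at least $(\nu+1)^{-2}$. Thus

$$\Pr[\mathcal J]\le(\nu+1)^{4t}e^{-\Omega(\nu)}=e^{-\Omega(M^7)}.$$

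Since $t^2=O(M^6)$, inequality (9) gives $\zeta\le e^{-\Omega(M)}$, which is below $\xi^2$ for large $m$. ∎

The second step hides the graph in the discrepancies. In the reduction of [1], a single pair of links is made to conflict. Here no pair from different parts matters much on its own, and the graph is felt only through the sum of the interference.

*Lemma 6.2:* Fix rationals $1<\mu<\theta$. From a $K$-partite graph one can construct in polynomial time a noise-free instance on a line, with discrepancy $\theta$ and one link per vertex, such that the following hold.

1. Every clique is feasible.
2. A feasible set has at most one link per part.
3. In a feasible set, each link has at most $\mu K/\theta$ non-neighbors in earlier parts.

*Proof:* Let $\Gamma=K^{O(1)}$ be a large enough power of two for which $\Gamma^\alpha$ is an integer, and put $g_i=\Gamma^{-i\alpha}$. All links of part $i\in\{1,\dots,K\}$ have their receiver at $\Gamma^i$ and their sender at $\Gamma^i+l_i$, where

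$$l_i=\big\lceil\Gamma^i(\beta\mu K)^{-1/\alpha}\big\rceil\le\Gamma^i .$$

For $v$ in part $i$, set $P_{vv}=\beta\mu Kg_i$, so that $T_v=\mu Kg_i$. For $w\ne v$ in part $j$, set

$$P_{wv}=\begin{cases}\mu g_i&\text{if } j<i\text{ and } w,v\text{ are adjacent},\\ \theta g_i&\text{if } j<i\text{ and } w,v\text{ are not adjacent},\\ (\theta/\mu)P_{vv}&\text{if } j=i.\end{cases}$$

For $j>i$, choose any rational of polynomial length that satisfies (1).

We check (1) in the other cases. If $j<i$, then $(1-2/\Gamma)\Gamma^i\le d_{wv}\le\Gamma^i$, so $g_i\le d_{wv}^{-\alpha}\le\mu g_i$ for large $\Gamma$. Both values are therefore allowed. If $j=i$, then $d_{wv}=l_i$, and $l_i^{-\alpha}\le P_{vv}\le\mu l_i^{-\alpha}$ for large $\Gamma$. So $P_{vv}$ and $(\theta/\mu)P_{vv}$ are allowed. All numbers have polynomially many bits.

If $j>i$, then $d_{wv}\ge\Gamma^{i+1}/2$, so $P_{wv}\le g_i/K$ for large $\Gamma$. In a clique, the interference on $v$ is thus at most $(K-1)\mu g_i+g_i\le T_v$. This proves item 1. Item 2 holds because $(\theta/\mu)P_{vv}>P_{vv}\ge T_v$. For item 3, each earlier non-neighbor uses $\theta g_i$ of the budget $\mu Kg_i$. ∎

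*Theorem 6.3:* Assume (H), and fix $\alpha>0$, $\beta\ge1$ and $1\le\rho<\theta$. On noise-free instances on a line with discrepancy $\theta$, no deterministic polynomial-time algorithm achieves ratio $\rho$ for any of the following problems:

- Single-Shot Scheduling with unit weights;
- Fractional Scheduling with equal demands;
- Scheduling with equal demands $b$, for any polynomially bounded, efficiently computable $b=b(n)\ge1$.

*Proof:* Choose $\mu>1$ and $\xi>0$ with $\chi:=\mu/\theta+3\xi<1/\rho$. Apply Lemma 6.1 and then Lemma 6.2. Give every link demand $b$.

If the formula is satisfiable, there is a feasible set of $K$ links and a schedule of length $bZ$.

Suppose it is not, and let $S$ be feasible. Order $S$ by parts. A link with at least $(\mu/\theta+\xi)K$ predecessors in $S$ has at least $\xi K$ neighbors among them. Since $S$ spans at most $\xi^2K^2$ edges, there are at most $\xi K$ such links. Hence

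$$|S|\le(\mu/\theta+2\xi)K+1\le\chi K<K/\rho .$$

The total demand is $bZK$. So every schedule, fractional or not, is longer than $\rho\,bZ$.

A $\rho$-approximation for any of the three problems distinguishes the two cases. The instance has size $2^{m^{6/7+o(1)}}$, and $6/7<0.9$. A polynomial running time would therefore contradict (H). ∎

Together with Theorems 5.5 and 5.8, this gives the main result.

*Corollary 6.4:* Assume (H). For every fixed $\theta\ge1$, the infimum of the ratios achievable in deterministic polynomial time, for uniform-power links in the plane with discrepancy $\theta$, is exactly $\theta$. This holds for Single-Shot Scheduling, with or without weights, and for Fractional Scheduling.

## VII. Conclusions

Under (H), the planar physical model is robust in a precise sense: an error of a factor $\theta$ in the signal strengths costs an efficient algorithm a factor $\theta$ in capacity. The cost is purely computational, since it disappears in quasi-polynomial time.

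Several questions remain. For Scheduling with unit demands, repeated use of Theorem 5.5 gives only $(\theta+\varepsilon)(1+\ln n)$, against a lower bound of $\theta$. Our polynomial running time uses the fact that cell boundaries in the plane are one-dimensional, and our algorithms need the node positions. Finally, the hard instances have exponentially varying link lengths and adversarial discrepancies. It would be valuable to know the threshold when lengths are polynomially bounded, or when the discrepancies are random.
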